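\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\KL}{KL}

\title{\bf Memoryless Graph Convolutional Networks Forget Finitely Often on Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-order graph neural networks are motivated by the view that a graph convolutional network (GCN) is memoryless: every layer overwrites the previous one, so local information is lost as global information arrives. We show that on sparse undirected graphs this loss stops. The information that a GCN can deliver to a node at depth $t+2$ determines what it can deliver at depth $t$, with few exceptions. For bounded degrees, the average node has a bounded number of exceptional depths, whatever the graph size and the features. On any locally finite unimodular random graph the number is almost surely finite.

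As a consequence, skip connections can be removed at a cost independent of the graph size. Take any network that reads its input through one aggregation and whose skip connections span even numbers of layers. One plain GCN, read out at a random layer chosen independently of the input, approximates it in mean square on all graphs with bounded features and a given uniformly integrable bound on the degrees. With self-loops, the parity restriction disappears asymptotically for sparse graph sequences with a sufficiently irregular local limit. The approximation theorem can fail when the mean degree diverges, however slowly. The results concern expressive power and impose no bound on the weights.
\end{abstract}

\section{Introduction}

Data on brains, molecules and social groups are commonly analyzed with graph neural networks (GNNs), which compute a representation of each node by repeated aggregation over its neighbors. The simplest architecture in wide use is the graph convolutional network \citep[GCN;][]{kipf}. A GCN layer replaces the state of a node by a function of a weighted sum over its neighborhood. The previous state of the node enters, if at all, as one unmarked term of that sum.

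\citet{zhou} call this the \emph{memoryless} property and distinguish it from over-smoothing \citep{li,oono}. In their account, over-smoothing obstructs high-order information, while the lack of memory destroys low-order information. Their MaGNet model therefore stores the representation at each order and fuses the stored copies. Jumping knowledge networks \citep{xujk} and MixHop \citep{mixhop} follow the same principle. Two negative results support it. \citet{mixhop} show that a GCN cannot represent a difference between one-hop and two-hop aggregates for all graphs and activations, and \citet{geerts} show that it cannot simulate the Weisfeiler--Leman test round by round. The standard positive results \citep{xugin,morris} give each node separate access to its own state. None of these results says how much a deep GCN must forget, or whether the loss accumulates with depth.

The difficulty is greatest when the graph size is unbounded. For a network with memory, the information available to a node increases with depth and therefore converges. For a GCN it is not monotone, and new information can keep arriving from farther away. An argument that counts the possible states of a finite graph gives a network that depends on the graph size. A statistical comparison of architectures calls for one network that serves all sizes; see \citet{rosenbluth} and \citet{kuusisto} for this distinction between non-uniform and uniform expressive power.

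We make this comparison for sparse undirected graphs with the symmetric normalization. First, we prove a \emph{finite forgetting theorem}. The information available at depth $t$ can be decoded from that at depth $t+2$, except at a set of depths whose average size is bounded in terms of the degrees. Only degrees near the node matter, so the theorem also gives almost sure finiteness on infinite unimodular graphs with unbounded degrees. Second, we show that a plain GCN with a random exit layer approximates, in mean square, every network whose skip connections span even numbers of layers and do not start at the input. Its depth, width and weights are independent of the graph size. Third, we remove the parity restriction for graph sequences with self-loops whose local limit is sufficiently irregular. The limit of the giant component of a sparse Erd\H{o}s--R\'enyi graph is one example. Finally, we show that neither sparsity nor parity can be dropped in general, and that arbitrary accuracy at every node of a bounded-degree graph needs depth linear in its size in the worst case.

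\section{Preliminaries}

\subsection{Graph Structure}

Graphs are undirected and locally finite, with no multiple edges and no isolated nodes. Self-loops are allowed. Let $\Nb(v)$ be the set of neighbors of $v$, which contains $v$ if there is a loop at $v$, and let $d_v=|\Nb(v)|$. Each node carries a feature vector $X_v\in[-1,1]^T$, where $T$ is fixed. The propagation operator is
\[
(Sf)(v)=\sum_{w\in\Nb(v)}S_{vw}f(w),\qquad S_{vw}=(d_vd_w)^{-1/2}.
\]
With a loop at every node this is the operator of \citet{kipf}. With no loops it is the operator of the actor network in \citet{zhou}.

\begin{definition}
Let $\tau:\{0,1,\ldots\}\to[0,\infty)$ tend to zero. A graph with $N$ nodes is \emph{$\tau$-sparse} if $N^{-1}\sum_v d_v\one\{d_v>a\}\le\tau(a)$ for all $a$.
\end{definition}

This is uniform integrability of the degrees. Any class with a bounded degree moment of some order greater than one is $\tau$-sparse for a single $\tau$, so power-law degrees are permitted.

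Let $\Omega$ be the Polish space of connected featured graphs with a root $o$, in the local topology \citep{bs,al}. We identify a function on $\Omega$ with the node function obtained by moving the root. A law $\mu$ on $\Omega$ is \emph{unimodular} if
\begin{equation}\label{eq:mtp}
\E\sum_{v\in\Nb(o)}f(G,o,v)=\E\sum_{v\in\Nb(o)}f(G,v,o)
\end{equation}
for every nonnegative Borel function $f$ of the doubly rooted featured graph. The component of a uniform node in a finite graph has a unimodular law. Mixtures and weak limits of unimodular laws are unimodular, and a property that holds almost surely at the root holds almost surely at every node \citep[Section 2]{al}. Since $|Sf(o)|^2\le\sum_{v\in\Nb(o)}f(v)^2/d_v$, identity \eqref{eq:mtp} makes $S$ a self-adjoint contraction on $L^2(\mu)$. We write $\|\cdot\|_\mu$ for the norm of this space.

\subsection{Neural Message Passing}

\begin{definition}\label{def:graded}
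A \emph{network with memory} is a node function built from constants and the columns of $SX$ by finitely many applications of $S$ and of Lipschitz maps $\mathbb R^k\to\mathbb R$ acting at each node. It is \emph{graded} if its construction obeys the following parity rules. The columns of $SX$ are odd, and constants are both odd and even. The operator $S$ reverses parity. A Lipschitz map takes arguments of a common parity and returns that parity.
\end{definition}

Networks with memory allow a separate self term, residual and jumping connections, multilayer perceptron updates, and fusions $\sum_{k=1}^K\alpha_kS^kXW$. Graded networks allow skip connections across any even number of layers, and fusions of orders of one parity. The raw input $X$ is excluded because a GCN sees it only through $SX$, and $S$ may be singular. We treat scalar outputs; vector outputs are handled one coordinate at a time.

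\subsection{Graph Convolutional Network (GCN)}

A GCN computes
\[
H^{(0)}=X,\qquad H^{(t)}=\mathrm{ReLU}\big(SH^{(t-1)}W^{(t)}+\one b^{(t)\top}\big),
\]
with arbitrary finite widths. Its output at depth $n$ is a linear readout $H^{(n)}a_n$, which is a graded network with the parity of $n$. A \emph{GCN with random exit} is a GCN of finite depth, with readouts $a_n$ and a fixed probability vector $(\pi_n)$ on its layers. Its error for a target $\Phi$ on a graph with $N$ nodes is
\[
\Err(G,X)=\sum_n\pi_n\,\frac1N\big\|H^{(n)}a_n-\Phi\big\|_2^2 .
\]
The average is over errors, so outputs of different layers are never combined.

\section{Information Model}

To measure forgetting, we need to describe all the information that a GCN of a given depth can bring to a node, over all choices of weights.

\begin{definition}
The \emph{colors} of a node are
\[
c_1(v)=(SX)_v,\qquad c_{t+1}(v)=\sum_{w\in\Nb(v)}S_{vw}\,\delta_{c_t(w)} .
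\]
Thus a color $A$ of depth $t+1$ is a finitely supported measure on colors of depth $t$. We write $A(B)$ for the mass that it gives to $B$.
\end{definition}

Two nodes, possibly in different graphs, have the same color $c_t$ exactly when all GCNs of depth $t$ give them the same output (Lemma \ref{lem:gcn}). We say that one node attribute \emph{determines} another if any two nodes that agree in the first agree in the second.

Ordinary color refinement, also called the one-dimensional Weisfeiler--Leman test, includes the old color of $v$ in its new color. The recursion above does not, and information can be lost. For example, suppose $c_1$ follows the pattern $0,1,2,0,1,2,\ldots$ along part of a cycle with loops. Then all interior nodes of that part have the same $c_2$. We compare depth $t$ with depth $t+2$ because on a bipartite graph $c_t(v)$ and $c_{t+1}(v)$ depend on the features of disjoint sets of nodes.

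\section{Theory}

This section states the results; the proofs are in the Appendix. Let $\Omega_D$ be the set of rooted graphs in which all nodes within distance $3$ of the root have degree at most $D$.

\begin{thm}[Finite forgetting]\label{thm:forget}
There are maps $R_t$ and Borel sets $U_t\subset\Omega$, $t\ge2$, such that
\[
c_t(o)=R_t\big(c_{t+2}(o)\big)\quad\text{outside }U_t,
\]
and such that for every $D$ there is a finite constant $C(D)$ with
\[
\sum_{t=2}^\infty\mu(U_t\cap\Omega_D)\le C(D)\quad\text{for every unimodular law }\mu .
\]
In particular, almost surely every node belongs to only finitely many of the sets $U_t$.
\end{thm}

On a finite graph with degrees at most $D$, Theorem \ref{thm:forget} says that decoding fails at no more than $C(D)$ depths per node on average. The decoders $R_t$ depend on neither the graph nor the features.

The closest precedents come from threshold dynamics. Symmetric threshold networks have eventual period at most two \citep{goles}, and an energy argument shows that majority dynamics on unimodular graphs settles into period at most two at each node \citep{bcott}. Our proof also uses a bounded quantity that tends to increase along edges. Here, however, the set of colors grows with $t$, and the natural energy, the mutual information between a node and the color of a random neighbor, can grow to order $\log N$. We isolate a part of the color that is never forgotten and construct a bounded local energy relative to that part.

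\begin{thm}\label{thm:limit}
Let $\mu$ be unimodular and $f\in L^2(\mu)$. As $n\to\infty$ through odd integers,
\[
\inf_{F\text{ a GCN output of depth }n}\|f-F\|_\mu\ \longrightarrow\ \inf_{\Phi\text{ an odd graded network}}\|f-\Phi\|_\mu .
\]
The same holds with even in place of odd.
\end{thm}

Theorem \ref{thm:limit} identifies the limiting approximation error of deep GCNs. It also shows that the finitely many losses in Theorem \ref{thm:forget} are repaired: a node eventually recovers, in mean square, what it knew at any earlier depth $t\ge1$ of the same parity. The next theorem makes the approximation uniform over graphs.

\begin{thm}[Size-independent simulation]\label{thm:uniform}
For every $\tau$, every graded network $\Phi$ and every $\varepsilon\in(0,1/2]$, there is a GCN with random exit such that
\[
\Err(G,X)\le\varepsilon\quad\text{for all finite $\tau$-sparse graphs $G$ and all features $X$.}
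\]
For the class of graphs with degrees at most $D$, the depth can be taken to be at most $\exp\{C\varepsilon^{-1}\log(1/\varepsilon)\}$, where $C$ depends only on $D$ and $\Phi$.
\end{thm}

By averaging, for any distribution of such featured graphs, some fixed layer of this one network has expected error at most $\varepsilon$. Only the depth needs to be tuned to the data. By Jensen's inequality the same bound holds after average pooling, as used for graph-level prediction in \citet{zhou}.

We next turn to skip connections of odd length. Call two nodes \emph{twins} if they have the same neighborhood.

\begin{assumption}\label{ass:irr}
Almost surely, every node has a loop, and any two adjacent nodes are either twins or are separated by ordinary color refinement on the graph without features.
\end{assumption}

\begin{thm}\label{thm:all}
Let $G_1,G_2,\ldots$ be finite $\tau$-sparse graphs whose uniformly rooted laws, without features, converge to a law $\nu$ satisfying Assumption \ref{ass:irr}. For every network with memory $\Phi$ and every $\varepsilon>0$, there is a GCN with random exit, depending only on $\nu,\tau,\Phi,\varepsilon$, such that
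\[
\limsup_{k\to\infty}\ \sup_X\ \Err(G_k,X)\le\varepsilon .
\]
Assumption \ref{ass:irr} holds for every supercritical unimodular Galton--Watson tree with a nonconstant number of offspring, conditioned to be infinite and with loops added.
\end{thm}

These trees include the local limit of the giant component of a sparse Erd\H{o}s--R\'enyi graph. On such sequences, Theorem \ref{thm:all} shows that a memoryless network of fixed size approximates the entire fusion $\sum_{k=1}^K\alpha_kS^kXW$, even if the features are chosen adversarially. The following result shows that restrictions on parity and degrees are needed.

\begin{prop}\label{prop:sharp}
(a) On the $4$-cycle with loops there are features for which every GCN, at every depth, has mean square error at least $1/216$ for the target $SX-S^2X$.

(b) Let $\bar d_N\to\infty$ with $\bar d_N\le N/2$. There are random featured graphs with $N$ nodes and expected degree $(1+o(1))\bar d_N$ on which every fixed GCN with random exit has $\liminf_N\E\Err\ge1/150$ for the graded target $SX-4S^3X$.
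\end{prop}

Part (a) agrees with the assertion of \citet{mixhop} and \citet{zhou} that a GCN cannot mix consecutive orders on all graphs, and it locates the obstruction in parity. Part (b) gives a regime in which a GCN cannot mix even two orders of the same parity. Our last result shows why Theorem \ref{thm:uniform} has to allow a positive error.

\begin{thm}\label{thm:sup}
For every $D$ there is $C'(D)$ with the following property. On any graph with $N$ nodes and degrees at most $D$, every graded network can be approximated arbitrarily well, uniformly over nodes and features, by GCNs of any fixed depth $n\ge C'(D)N$ of its parity. On the cycle with loops and $N\ge7$ nodes, $3\nmid N$, such approximation of $SX-S^3X$ requires depth at least $N/2$.
\end{thm}

\section{Discussion}

On sparse undirected graphs, the lack of a memory mechanism does not cause an accumulating loss of information. In mean square, the only lasting limitations of a GCN relative to a network with memory are its first aggregation and the parity of its depth. With self-loops, sufficient irregularity removes the second.

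This does not make explicit memory useless. Our networks may be very deep, and the compactness argument gives no explicit bound on their width or weights. With small weights, over-smoothing results such as that of \citet{oono} still apply. The results suggest that on sparse irregular graphs the advantage of multi-order architectures lies in depth, conditioning and ease of training. For diverging degrees, Proposition \ref{prop:sharp}(b) shows an advantage in uniform expressive power as well.

We do not know whether the random exit in Theorem \ref{thm:uniform} can be replaced by one deterministic depth that serves all graphs, or whether a depth polynomial in $1/\varepsilon$ suffices.

\appendix

\section{Colors and Networks}

Let $\G_0$ be the span of the feature columns. Let $\G_n$ be the span of the functions $\varphi(Sg)$, where $g\in\G_{n-1}$ and $\varphi$ is bounded, continuous and piecewise linear with finitely many pieces. Such a $\varphi$ is a constant plus a linear combination of shifted ReLUs. Hence, for $n\ge1$, each element of $\G_n$ is a GCN output of depth $n$, and it is bounded and continuous on $\Omega$. Put $\mathcal F_n=\sigma(\G_n)=\sigma(S\G_{n-1})$.

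\begin{lem}\label{lem:gcn}
(i) The color $c_n$ determines $S^nX$ and every GCN output of depth $n$.

(ii) Every function on a finite set of colors of depth $n$ is the restriction of an element of $\G_n$.

(iii) For any law $\mu$, the space $\G_n$ is dense in $L^2(\mathcal F_n,\mu)$. If $\omega\sim\mu$ and $\omega'$ is drawn independently from the conditional law given $\mathcal F_n$ at $\omega$, then $c_n(\omega)=c_n(\omega')$ almost surely.
\end{lem}

\begin{proof}
If $g$ is a function of $c_{n-1}$, then $Sg=\int g\,dc_n$. This gives (i) by induction. Any two distinct colors of depth $n$ are separated by $Sg$ for some $g\in\G_{n-1}$. This is clear for $n=1$, and otherwise follows from (ii) at depth $n-1$. A generic linear combination separates all colors in a finite set, and a suitable $\varphi$ then gives (ii).

For (iii) we use the Fourier argument of \citet{hornik}. If $h\in L^2(\mathcal F_n,\mu)$ is orthogonal to $\G_n$, bounded convergence gives $\E[he^{iSg}]=0$ for every $g$ in the linear space $\G_{n-1}$. So $\E[h\mid Sg_1,\ldots,Sg_k]=0$ for all finite families, and $h=0$. Finally, $\omega$ and $\omega'$ agree almost surely on the countably many elements of $\G_n$ with rational parameters. By continuity in the parameters they agree on all of $\G_n$, and (ii) applies.
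\end{proof}

\section{Proof of Theorem \ref{thm:forget}}

Equalities between colors of nearby nodes depend only on a finite ball and on which of the vectors $(SX)_v$ in it coincide. All events and real quantities below are built from such data by countably many operations, and are therefore Borel.

\subsection{Permanent memory}

Let $\kappa_1$ be constant, and define the \emph{memory} of a node by
\[
\kappa_{t+1}(v)=\Big(\supp c_{t+1}(v),\ \sum_{w\in\Nb(v)}S_{vw}\,\delta_{\kappa_t(w)}\Big).
\]

\begin{lem}\label{lem:memory}
For $t\ge1$, the color $c_t$ determines $\kappa_t$, and $\kappa_{t+2}$ determines $\kappa_t$.
\end{lem}

\begin{proof}
Both claims are trivial for $t=1$; assume them for $t$. The second component of $\kappa_{t+1}(v)$ is then an image measure of $c_{t+1}(v)$, and also of the second component of $\kappa_{t+3}(v)$. It remains to recover $\supp c_{t+1}(v)$ from $\kappa_{t+3}(v)$. We have
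\[
\supp c_{t+1}(v)=\bigcup_{w\in\Nb(v)}\ \bigcap_{u\in\Nb(w)}\supp c_{t+1}(u),
\]
a form of the dilation--erosion identity of mathematical morphology \citep{serra}. Indeed, $c_t(w)$ belongs to every set in the intersection, and one of those sets is $\supp c_{t+1}(v)$. The intersection is determined by $c_{t+2}(w)$, so the union is determined by $\supp c_{t+3}(v)$.
\end{proof}

We may thus speak of the memory of a color. Supports are never forgotten, and the remaining task is to recover the masses.

\subsection{Balanced nodes can be decoded}

Fix $t\ge2$ and a node $w$. For $v\in\Nb(w)$ define the positive function
\[
\rho_v(A)=\frac{c_{t+1}(v)(A)}{A(c_{t-1}(v))},\qquad A\in\{c_t(u):u\in\Nb(v),\ \kappa_t(u)=\kappa_t(w)\}.
\]
Call $w$ \emph{balanced at $t$} if the following holds for all $v,v'\in\Nb(w)$ with $\kappa_{t-1}(v)=\kappa_{t-1}(v')$: we have $\kappa_{t+1}(v)=\kappa_{t+1}(v')$, so that $\rho_v$ and $\rho_{v'}$ have the same domain, and these two functions are proportional. This is an analogue of Kolmogorov's reversibility criterion for cycles of length four. Let $U_t$ be the event that the root is not balanced at $t$.

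\begin{lem}\label{lem:decode}
If $w$ and $w'$ are balanced at $t$ and $c_{t+2}(w)=c_{t+2}(w')$, then $c_t(w)=c_t(w')$.
\end{lem}

\begin{proof}
Put $A=c_t(w)$ and $A'=c_t(w')$. By Lemma \ref{lem:memory}, $\kappa_t(w)=\kappa_t(w')$. So $A$ and $A'$ have the same support. If $L$ is the set of colors in this support with a given memory $k$, then also $A(L)=A'(L)=:m$.

Let $V$ and $V'$ be the sets of neighbors of $w$ and of $w'$ with $\kappa_{t-1}=k$. Since $c_{t+1}$ determines $\kappa_{t-1}$, the hypothesis gives
\begin{equation}\label{eq:same}
\sum_{v\in V}S_{wv}\delta_{c_{t+1}(v)}=\sum_{v\in V'}S_{w'v}\delta_{c_{t+1}(v)} .
\end{equation}
Every color $Y$ occurring here belongs to a neighbor of $w$ and to a neighbor of $w'$, so it charges both $A$ and $A'$. Put $y(Y)=Y(A')/Y(A)$, and $x(B)=A'(B)/A(B)$ for $B\in L$. By balance, $\rho_v(A')/\rho_v(A)$ is constant on $V$ and constant on $V'$. Hence there are $\lambda,\lambda'>0$ with
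\[
x(c_{t-1}(v))=\lambda\,y(c_{t+1}(v))\ \text{ on }V,\qquad x(c_{t-1}(v))=\lambda'y(c_{t+1}(v))\ \text{ on }V'.
\]
Both left sides have maximum $\max_Lx$, so \eqref{eq:same} gives $\lambda=\lambda'$. Summing with the weights in \eqref{eq:same} now gives $\sum_LAx=\sum_LA'x$, that is, $m=\sum_LAx^2$. Therefore $\sum_LA(x-1)^2=m-2m+m=0$, and $A=A'$ on $L$. This holds for every $k$.
\end{proof}

Lemma \ref{lem:decode} defines $R_t$ on the colors of balanced nodes, and we extend it arbitrarily. It remains to count the unbalanced depths.

\subsection{A bounded energy along an edge}

Define a measure on graphs with an ordered edge $e=(v_0,v_1)$ by
\[
\M f=\E\sum_{v\in\Nb(o)}S_{ov}f(G,o,v).
\]
By \eqref{eq:mtp} it is invariant under reversal of the edge. Its total mass is at most one, because $2S_{ov}\le1/d_o+1/d_v$. Let $v_t$ be $v_0$ for even $t$ and $v_1$ for odd $t$. For $t\ge1$ put
\begin{gather*}
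Y_t=c_t(v_t),\qquad Z_t=\big(\kappa_t(v_t),\kappa_{t+1}(v_{t+1})\big),\qquad V_t=\{u\in\Nb(v_{t+1}):\kappa_t(u)=\kappa_t(v_t)\},\\
\Lambda_t=\{c_t(u):u\in V_t\},\qquad m_t=\sum_{u\in V_t}S_{v_{t+1}u}.
\end{gather*}
By Lemma \ref{lem:memory}, $Z_{t+1}$ determines $Z_t$, which determines $\Lambda_t$ and $m_t$. Also $V_{t+2}\subseteq V_t$ and $Y_t\in\Lambda_t$. Every $A\in\Lambda_{t+1}$ has the same memory as $Y_{t+1}$. So it charges each element of $\Lambda_t$, and $A(\Lambda_t)=m_t$.

Assume without loss of generality that $D\ge2$. Let $\Gamma$ be the finite set of sums of between $1$ and $D$ numbers of the form $(ab)^{-1/2}$, with integers $1\le a,b\le D$. Put $\beta=\min\Gamma/\max\Gamma$ and $\theta=1-\beta$. Let $\zeta\le\infty$ be the first $t$ at which $m_t\notin\Gamma$, or at which $t\ge2$ and $A(B)\notin\Gamma$ for some $A\in\Lambda_t$, $B\in\Lambda_{t-1}$. Then $Z_t$ determines $\min(\zeta,t+1)$.

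Define a Markov kernel from $\Lambda_{t+1}$ to $\Lambda_t$, determined by $Z_{t+1}$, by
\[
M_t(A,B)=\begin{cases}A(B)/m_t,&t+1<\zeta,\\ 1/|\Lambda_t|,&t+1\ge\zeta.\end{cases}
\]
In the first case all entries are at least $\beta$. In both cases $M_t$ contracts total variation distance by a factor at most $\theta$. Taking limits of backward products, as in Doeblin's argument, gives unique probability vectors $q_t$ on $\Lambda_t$ with $q_t=q_{t+1}M_t$ for all $t$. Put
\[
\psi_t(A,B)=\log\frac{M_t(A,B)}{q_t(B)} .
\]
If $t+1<\zeta$, then $q_t\ge\beta$ and $|\psi_t|\le\log(1/\beta)$. Otherwise $\psi_t=0$. For $t\ge2$ define two probability vectors on $\Lambda_t$,
\[
p_t(A)=M_t(Y_{t+1},A),\qquad r_t(A)=\frac{q_t(A)M_{t-1}(A,Y_{t-1})}{q_{t-1}(Y_{t-1})},
\]
and let
\[
\ell_t(A)=\log\frac{p_t(A)}{r_t(A)}=\psi_t(Y_{t+1},A)-\psi_{t-1}(A,Y_{t-1}).
\]
The values $\ell_t(Y_t)$ telescope, so
\begin{equation}\label{eq:tel}
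\sum_{t=2}^n\ell_t(Y_t)\le2\log(1/\beta)\quad\text{for all }n .
\end{equation}

Let $J=\{s<\zeta:m_{s+2}<m_s\}$. For indices $s\in J$ of a given parity, the numbers $m_s$ are distinct elements of $\Gamma$. Thus $|J|\le2|\Gamma|$, and
\begin{equation}\label{eq:eta}
\eta_t:=\sum_{s\in J,\ s\ge t}\theta^{s-t}\quad\text{satisfies}\quad\sum_{t\ge1}\eta_t\le\frac{2|\Gamma|}{\beta}.
\end{equation}

\begin{lem}\label{lem:compare}
Let $e'$ be obtained from $e$ by keeping $v_{t+1}$ and replacing $v_t$ by some $v_t'\in V_t$, and mark its quantities with primes.

(i) If $t\ge2$, then $\|\ell_t-\ell_t'\|_\infty\le4\eta_t/\beta$.

(ii) If $\zeta=\infty$ and $\eta_t<1$, then $\kappa_{t+2}(v_t)=\kappa_{t+2}(v_t')$ and $\|\log q_{t+1}-\log q'_{t+1}\|_\infty\le\eta_t/(\theta\beta)$.
\end{lem}

\begin{proof}
We have $Z_t=Z_t'$ and $Y_{t\pm1}=Y'_{t\pm1}$. Let $s\in[t,\infty]$ be the supremum of the indices $j$ with $Z_j=Z_j'$. If $s=\infty$, all kernels agree and both claims hold. If $\zeta\le s<\infty$, then $\zeta'=\zeta$. The kernels of index below $\zeta-1$ agree and the later ones are uniform, so $\ell_t=\ell_t'$.

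Suppose now that $s<\zeta$, so that also $s<\zeta'$. The pairs $Z_{s+1}$ and $Z'_{s+1}$ can differ only in the component $\kappa_{s+2}(v_{s+2})$. Hence $s\equiv t\pmod2$ and $v_t'\in V_s\setminus V_{s+2}$. This gives $s\in J$ and $\theta^{s-t}\le\eta_t$. For $j<s$ we have $M_j=M_j'$ and $q_j,q_j'\ge\beta$, and contraction gives
\begin{equation}\label{eq:q}
\|\log q_j-\log q_j'\|_\infty\le\theta^{s-j}/\beta .
\end{equation}
If $s=t$, then $\eta_t\ge1$, and (i) follows from $|\ell_t|,|\ell_t'|\le2\log(1/\beta)$. Otherwise $s\ge t+2$. Then \eqref{eq:q} with $j=t-1,t$ gives (i), and with $j=t+1$ it gives (ii).
\end{proof}

\begin{lem}\label{lem:kl}
Let $K_t=\KL(p_t\,\|\,r_t)\,\one\{t+1<\zeta\}$. Then
\[
\M\sum_{t\ge2}K_t\le3\log(1/\beta)+8|\Gamma|/\beta^2 .
\]
\end{lem}

\begin{proof}
Fix $t$. Given $e$, choose $v_t'=u\in V_t$ with probability $S_{v_{t+1}u}/m_t$. Since $\M$ is invariant under reversal, we may regard $v_{t+1}$ as the root $o$. The joint weight of $(v_t,v_t')$ is then $S_{ov_t}S_{ov_t'}/m_t$, which is symmetric in the two nodes. So $e'$ is again distributed according to $\M$. By Lemma \ref{lem:compare}(i),
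\[
\M\,\ell_t(Y_t)=\M\,\ell_t'(Y_t')\ge\M\,\ell_t(Y_t')-(4/\beta)\,\M\eta_t .
\]
If $t+1<\zeta$, the conditional law of $Y_t'$ given $e$ is $p_t$, and the conditional mean of $\ell_t(Y_t')$ is $K_t$. If $t+1=\zeta$, then $\ell_t\ge-\log(1/\beta)$. If $t\ge\zeta$, then $\ell_t=0$. Sum over $2\le t\le n$, apply \eqref{eq:tel} and \eqref{eq:eta}, and let $n\to\infty$.
\end{proof}

\subsection{Counting the unbalanced depths}

Let the root $w$ lie in $\Omega_D$, and fix $t\ge2$. For each $v\in\Nb(w)$ consider the edge with $v_t=w$ and $v_{t\pm1}=v$. Every mass in the definition of $\zeta$ is a sum of entries from the row of $S$ at a node within distance $2$ of $w$. Hence $\zeta=\infty$ on all these edges. The domain of $\rho_v$ is $\Lambda_t$, and the definition of $\ell_t$ gives
\begin{equation}\label{eq:rho}
\log\rho_v(A)=\ell_t(A)+\log q_t(A)+\text{a term independent of }A .
\end{equation}
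Since $p_t\ge\beta$ and $r_t\ge\beta^2$, Pinsker's inequality gives $\|\ell_t\|_\infty\le\beta^{-2}\sqrt{K_t}$.

Suppose that $K_t+\eta_{t-1}<\delta\le1$ on all these edges, and let $v,v'\in\Nb(w)$ have the same $\kappa_{t-1}$. Lemma \ref{lem:compare}(ii) at index $t-1$ shows that they have the same $\kappa_{t+1}$. Together with \eqref{eq:rho}, it also gives, for $A,A'\in\Lambda_t$,
\[
\left|\log\frac{\rho_v(A)\rho_{v'}(A')}{\rho_v(A')\rho_{v'}(A)}\right|\le\frac{4\sqrt\delta}{\beta^2}+\frac{2\delta}{\theta\beta}.
\]
The fraction on the left is a ratio of two products of four elements of $\Gamma$, so it lies in a finite set depending only on $D$. For small enough $\delta=\delta(D)$ it must equal one, and $w$ is balanced at $t$. Each edge at $w$ has weight at least $1/D$, so
\[
\mu(U_t\cap\Omega_D)\le(D/\delta)\,\M(K_t+\eta_{t-1}).
\]
Lemma \ref{lem:kl} and \eqref{eq:eta} bound the sum over $t$ by a constant $C(D)$, which we take to be an integer. The last assertion of the theorem follows from the Borel--Cantelli lemma, since $\Omega=\bigcup_D\Omega_D$. \qed

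\section{Proofs of the Approximation Theorems}

\subsection{Proof of Theorem \ref{thm:limit}}

GCN outputs are graded. It therefore suffices to show that, for each graded $\Phi$, the distance $\Delta_n$ from $\Phi$ to $\G_n$ in $L^2(\mu)$ tends to zero along its parity. Fix a construction of $\Phi$ that applies $S$ at most $r$ times after forming $SX$. For $m\ge2$ and $\delta\in(0,1)$ put
\[
P(\lambda)=\lambda\{1-(1-\lambda^2)^j\}^m,\qquad j=\lceil\delta^{-2}\log(m/\delta)\rceil .
\]
All exponents in $P$ are odd and lie in $[m,2jm+1]$. On $[-1,1]$,
\[
|P(\lambda)-\lambda|\le|\lambda|\min(1,me^{-j\lambda^2})\le\delta .
\]
Let $\widetilde\Phi$ be the same construction with $SX$ replaced by $P(S)X$. The spectral theorem and the Lipschitz property give $\|\Phi-\widetilde\Phi\|_\mu\le C_\Phi\delta$, with $C_\Phi$ independent of $m$ and $\mu$.

Call a node \emph{$i$-good} if every node within distance $i$ of it is balanced at all $t\in[m,n]$. We claim the following. If a subexpression of $\widetilde\Phi$ applies $S$ at most $i$ times after forming $P(S)X$, then among $i$-good nodes it is determined by $c_t$, for every $t\in[2jm+1+i,n]$ of its parity.

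For $P(S)X$, repeated use of Lemma \ref{lem:decode} recovers $c_s$, and hence $S^sX$, for all odd $s\in[m,t]$. Lipschitz maps of arguments of a common parity preserve the claim. Finally, suppose that it holds for $h$ and $i$, and that two $(i+1)$-good nodes have the same $c_{t+1}$. On their neighbors $h$ is a function of $c_t$, so $Sh=\int h\,dc_{t+1}$ agrees at the two nodes. This proves the claim.

Let $n\ge2jm+1+r$ have the parity of $\Phi$, and draw $\omega,\omega'$ as in Lemma \ref{lem:gcn}(iii). Let $B$ be the event that one of them is not $r$-good. Outside $B$ we have $\widetilde\Phi(\omega)=\widetilde\Phi(\omega')$ almost surely. Hence
\begin{equation}\label{eq:dist}
2\Delta_n^2=\E|\Phi(\omega)-\Phi(\omega')|^2\le4C_\Phi^2\delta^2+\E\big[|\Phi(\omega)-\Phi(\omega')|^2\one_B\big].
\end{equation}
By Theorem \ref{thm:forget} and local finiteness, $\Pr(B)\to0$ as $m\to\infty$, uniformly in $n$. Both $\omega$ and $\omega'$ have law $\mu$, and $\Phi\in L^2(\mu)$, so the last term also tends to zero uniformly in $n$. Let $n\to\infty$, then $m\to\infty$, then $\delta\to0$. \qed

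\subsection{Proof of Theorem \ref{thm:uniform}}

Let $\mathcal M_\tau$ be the set of unimodular laws with $\E[d_o\one\{d_o>a\}]\le\tau(a)$ for all $a$. It is convex and weakly closed. It is also tight, as in \citet{bls}. Indeed, for a Borel set $E$, identity \eqref{eq:mtp} gives
\begin{equation}\label{eq:spread}
\mu(\text{some neighbor of $o$ lies in }E)\le\E[d_o\one_E]\le a\mu(E)+\tau(a).
\end{equation}
Iterating from $E=\{d_o>D\}$ shows that the probability of a degree above $D$ in a ball of fixed radius tends to zero as $D\to\infty$, uniformly on $\mathcal M_\tau$. Thus $\mathcal M_\tau$ is compact.

Consider the functions that can be approximated in $L^2(\mu)$ by bounded functions, uniformly over $\mu\in\mathcal M_\tau$. This class contains the features and is closed under Lipschitz maps. It is closed under $S$, because $S$ is a contraction and $|Sh|\le\|h\|_\infty\sqrt{d_o}$. So $\Phi$ is uniformly approximated by its truncations, which are bounded and continuous. Hence, for each $F\in\G_n$, the risk $\mu\mapsto\|F-\Phi\|_\mu^2$ is continuous and affine on $\mathcal M_\tau$.

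By the preceding proof, the open sets $\{\mu:\|F-\Phi\|_\mu^2<\varepsilon\}$, for $F\in\bigcup_{n\ge1}\G_n$, cover $\mathcal M_\tau$. Choose a finite subcover, given by $F_1,\ldots,F_k$. The risk vectors form a compact convex subset of $\mathbb R^k$ disjoint from $[\varepsilon,\infty)^k$. A separating hyperplane gives a probability vector $(\pi_i)$ with
\[
\sum_i\pi_i\|F_i-\Phi\|_\mu^2<\varepsilon\quad\text{for all }\mu\in\mathcal M_\tau .
\]
Replace networks of equal depth by their weighted average, which does not increase this sum. Running the remaining networks side by side gives the required GCN with random exit.

Now let the degrees be at most $D$, and let $C$ denote constants depending only on $D$ and $\Phi$. Then $\Phi$ is bounded, and \eqref{eq:dist} and \eqref{eq:spread} give
\[
\Delta_n^2\le C\delta^2+C\sum_{t=m}^n\mu(U_t).
\]
Choose $\delta^2$ to be a small multiple of $\varepsilon$. Form consecutive disjoint windows $[m_i,n_i]$, with $m_1=2$, with $n_i$ the least admissible $n$ for $m=m_i$, and with $m_{i+1}=n_i+1$. By Theorem \ref{thm:forget}, for each $\mu$ one of the first $\lceil C/\varepsilon\rceil$ windows has $\Delta_{n_i}^2<\varepsilon$. Since $m_{i+1}\le C\varepsilon^{-1}m_i\log(m_i/\varepsilon)$, these windows end before $\exp\{C\varepsilon^{-1}\log(1/\varepsilon)\}$. The cover can be restricted to these depths. \qed

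\subsection{Proof of Theorem \ref{thm:all}}

Fix $\mu\in\mathcal M_\tau$ with graph marginal $\nu$. Let $\mathcal O$ and $\mathcal E$ be the closures in $L^2(\mu)$ of the odd and the even graded networks, and let $\mathcal C=\mathcal O\cap\mathcal E$. These closed subspaces contain the constants and are closed under Lipschitz maps, so each is the $L^2$ space of a $\sigma$-field. The operator $S$ maps $\mathcal O$ into $\mathcal E$ and $\mathcal E$ into $\mathcal O$. We show that $\mathcal O=\mathcal E$.

The function $h=\lim_k\{(I+S)/2\}^k\one$ lies in $\mathcal C$, is nonnegative, and is the projection of $\one$ onto $\ker(I-S)$. Since
\[
0=\langle h,(I-S)h\rangle=\tfrac12\,\E\sum_{v\in\Nb(o)}\big(h(o)/\sqrt{d_o}-h(v)/\sqrt{d_v}\big)^2,
\]
the ratio $h/\sqrt d$ is almost surely constant on the graph. Let $E$ be the event that this constant is zero. The mean degree is finite, so $\sqrt d\,\one_E\in\ker(I-S)$, and $\langle\one,\sqrt d\,\one_E\rangle=\langle h,\sqrt d\,\one_E\rangle=0$. Hence $h>0$ almost surely.

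Choose increasing finite Borel partitions $\mathcal P_j$ that generate the $\sigma$-field of $\mathcal C$ up to null sets. For nodes of the same graph, write $v\approx w$ if no $\mathcal P_j$ separates them. Almost surely, related nodes agree in $h$ and in $S(h\one_Q)$ for every cell $Q$. They therefore have the same degree and the same number of neighbors in every cell. By local finiteness they have the same number of neighbors in every $\approx$-class, so color refinement does not separate them. By Assumption \ref{ass:irr}, adjacent related nodes are twins.

Let $f$ be an odd network. Twins have equal rows in $S$, so $f$ agrees on twins. By dominated convergence,
\[
\sum_{Q\in\mathcal P_j}\one_Q\,S(\one_Qf)\longrightarrow bf\ \text{ in }L^2(\mu),\qquad b(o)=\sum_{v\in\Nb(o),\ v\approx o}S_{ov}.
\]
The left side lies in $\mathcal E$. Taking $f=\one$ shows that $b\in\mathcal C$, and the loop gives $b>0$. Thus $f\in\mathcal E$. The reverse inclusion is symmetric. So $\mathcal O=\mathcal E$, and this space contains every network with memory. By the proof of Theorem \ref{thm:limit}, $\Phi$ lies in the closure of $\bigcup_{n\ge1}\G_n$.

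The laws in $\mathcal M_\tau$ with graph marginal $\nu$ form a compact convex set. The covering and separation argument above gives a GCN with random exit whose risk is below $\varepsilon$ on this set. For any features $X_k$, every limit point of the laws of $(G_k,X_k)$ lies in this set. Compactness of $\mathcal M_\tau$ and continuity of the risk give the first assertion.

For the last assertion, recall that the two sides $T_u,T_v$ of a typical edge $uv$ in a unimodular Galton--Watson tree are independent Galton--Watson trees. Let $p_*<1$ be the largest atom of their offspring law. The first $n$ generation sizes take prescribed positive values with probability at most $p_*^n$. Hence each fixed infinite tree has probability zero.

Suppose that $T_v$ is infinite and that color refinement does not separate $u$ and $v$. Then the tree rooted at $u$ is isomorphic to the tree rooted at $v$. So $T_v$ is isomorphic to $T_u$ or to the subtree $T_x$ of a child $x$ of $v$. In the second case, induction on height shows that $T_x$ is determined by the subtrees of the other children of $v$. In either case an infinite Galton--Watson tree equals a tree specified independently of it, which has probability zero. Adding loops does not affect color refinement. \qed

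\section{Proofs of the Remaining Results}

\subsection{Proof of Proposition \ref{prop:sharp}}

(a) Number the nodes $0,1,2,3$ around the cycle and take $X=(1,1,-2,1)/2$. Then $SX=(1,0,0,0)/2$ and $SX-S^2X=(2,-1,0,-1)/6$. If a function is constant off one node, its image under $S$ is constant off the opposite node. So odd layers are constant on $\{1,2,3\}$, and even layers are constant on $\{0,1,3\}$. The least possible mean square errors are $1/216$ and $1/24$, respectively.

(b) We use a latent position model, in which a fixed GCN converges to a continuous counterpart; compare \citet{keriven}. Let $\xi_v$ be independent and uniform on the unit circle, and let $Q=\mathrm{diag}(1,1/2)$. Given the positions, join distinct $u,v$ independently with probability $(\bar d_N/N)(1+\xi_u^\top Q\xi_v)$. Add all loops and set $X_v=(\xi_{v1}+\xi_{v2})/\sqrt2$. Define
\[
\mathcal Tf(\xi)=\E_{\xi'}\big[(1+\xi^\top Q\xi')f(\xi')\big].
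\]

Let $f$ be a bounded function of the position, and put $z_v=(d_v/\bar d_N)^{1/2}$. Variance bounds conditional on $\xi_v$ show that $z_v\to1$ in $L^2$, and that the average of $f$ over $\Nb(v)$ tends to $\mathcal Tf(\xi_v)$ in probability. This average is bounded, and $S(zf)(v)$ is $z_v$ times it. Since $S$ is a contraction, $N^{-1}\E\|Sf-\mathcal Tf\|_2^2\to0$. By induction, every fixed network converges in this sense to the network with $\mathcal T$ in place of $S$.

The coordinates $\xi_1$ and $\xi_2$ are eigenfunctions of $\mathcal T$, with eigenvalues $1/2$ and $1/4$. So the target converges to $3\xi_2/(16\sqrt2)$. If $f$ is a function of $b^\top\xi$, then $\E[\xi f(\xi)]$ is parallel to $b$ by reflection symmetry, and $\mathcal Tf$ is a function of $(Qb)^\top\xi$. The limit of a GCN output of depth $n$ is therefore a function of $\xi_1+2^{-n}\xi_2$. Given this quantity, the orthogonal coordinate has mean zero. The limiting error is thus at least
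\[
\frac9{512}\cdot\frac1{2(1+4^{-n})}\ge\frac9{1280}>\frac1{150}
\]
for every $n\ge1$. \qed

\subsection{Proof of Theorem \ref{thm:sup}}

Apply Theorem \ref{thm:forget} to the disjoint union of $(G,X)$ and $(G,X')$. At most $2NC(D)$ depths have an unbalanced node. So for some $t\le2NC(D)+2$, the partition of this union by $c_{t+2}$ refines the partition by $c_t$. Refinement in either direction passes from $t$ to $t+1$, by taking image measures. There are at most $2N$ classes, so within $4N$ further steps the two partitions agree, and they agree from then on.

For these later depths, let $\mathcal A_n$ be the space of functions of $c_n$ on the union. Then $S\mathcal A_n\subseteq\mathcal A_{n+1}$ and $\mathcal A_{n+2}=\mathcal A_n$. For odd $n$, interpolation on the nonzero eigenvalues of $S$ gives a polynomial $P$ with $S=P(S^2)S^n$. Hence the columns of $SX$ lie in $\mathcal A_n$. By induction on its construction, every graded $\Phi$ lies in $\mathcal A_n$ for $n$ of its parity.

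Since $X$ and $X'$ were arbitrary, $c_n$ determines $\Phi$ on the compact set of pairs $(v,X)$. On this set, the functions $e^{Sg}$ with $g\in\G_{n-1}$ span a unital algebra that separates distinct colors and lies in the uniform closure of $\G_n$. The Stone--Weierstrass theorem gives the upper bound, with $C'(D)=2C(D)+6$.

On the cycle with loops, $S$ is invertible when $3\nmid N$. In particular $(SX-S^3X)_v$ is not a function of $(SX)_v$, which excludes depth one. For small $a>0$ there are admissible features with $(SX)_j=a\,(j\bmod3)$ for $0\le j<N$. For $n\ge2$, the color $c_n(j)$ is then constant on $n-1\le j\le N-n$, while $(S^3X)_j=a$ on $2\le j\le N-3$. If $n<N/2$, these ranges share two consecutive nodes. They have the same color and different target values. \qed

\end{document}
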